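\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Linearly Many Simplex Pivots Suffice for\\ Budget-Constrained Total Variation-Regularized Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang described the simplex method for total variation-regularized linear programs with a budget in terms of rooted spanning forests, and asked whether it can be made strongly polynomial. We show that on a graph with $n$ vertices and $m$ edges, with positive budget weights, an optimal basis can be reached from every feasible basis in at most $7n+8m$ simplex pivots. Degenerate pivots are counted, and every entering variable has a strictly improving reduced cost. The pivots are selected in strongly polynomial time with the help of minimum cuts. The bound is optimal up to a constant factor on every graph.
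\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a simple graph with $n\ge1$ vertices and $m$ edges. This paper concerns the linear program
\begin{equation}\label{eq:LP}
\begin{aligned}
\min\qquad &\sum_{v\in V}c_vx_v+\sum_{uv\in E}(d_{uv}a_{uv}+d_{vu}a_{vu})\\
\text{s.t.}\qquad &x_u-x_v=a_{uv}-a_{vu},\quad uv\in E,\\
&\sum_{v\in V}h_vx_v+s=\Delta,\\
&0\le x\le 1,\quad a\ge0,\quad s\ge0,
\end{aligned}
\end{equation}
where $h_v>0$, $\Delta\ge0$ and $d_{uv}+d_{vu}\ge0$. For constant $d$, the second sum penalizes the total variation $\sum_{uv}|x_u-x_v|$. The last equation is the budget.

Yang \cite{yang} identified the bases of \eqref{eq:LP} with oriented rooted spanning forests, and its pivots with operations that split, merge and shift trees. That paper bounds the work in one pivot, but not the number of pivots. It points out that the program is highly degenerate, and its conclusion asks whether strongly polynomial network simplex methods extend to it.

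We prove that $7n+8m$ pivots suffice from any feasible basis, with no genericity assumption (Theorem~\ref{thm:main}). On every graph there are instances that require $n+m/2$ pivots. The main idea is to split a tree edge only when one of its ends can be fixed permanently at $0$ or $1$. We arrange the basis around the fixed vertices so that such an edge never has to be split again. All other vertices move in rigid groups. They may move many times, but these moves can be charged to merges and to newly fixed vertices.

Our rule uses minimum cut computations, including one for the optimal multiplier of the budget, and these are enough to solve \eqref{eq:LP} directly. The theorem therefore determines how many pivots the simplex method needs. It does not give a faster way of finding an optimal solution.

\paragraph{Related Work.}
The reduction of total variation problems to minimum cuts is classical \cite{hochbaum01}. Since $h>0$, dualizing the budget gives a monotone parametric cut problem, which is solvable in strongly polynomial time \cite{ggt}. Without the budget, the primal simplex method for \eqref{eq:LP} is a dual simplex method for a flow problem. Goldfarb and Chen \cite{gc} and Armstrong, Chen, Goldfarb and Jin \cite{acgj} solve the maximum flow problem in at most $2nm$ dual simplex pivots, using rules that are much cheaper to evaluate than ours. Parametric simplex algorithms appear in \cite{gc,hochbaum08}. They move the parameter in one direction, whereas from an arbitrary basis of \eqref{eq:LP} the multiplier is dictated by the basis and can move both ways. For minimum cost flow with a budget, a network simplex method with a pseudo-polynomial bound is given in \cite{hkt}.

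The closest results on arbitrary starting bases come from recent work on degeneracy. Kukharenko and Sanit\`a \cite{ks} leave any nonoptimal vertex in linearly many pivots. Black, Kafer and Sanit\`a \cite{bks} do so along a prescribed shadow edge, provided that the basis is compatible with it. Sanit\`a \cite{sanita} proves that $O(D^3)$ pivots suffice from any feasible basis of a $0/1$-polytope in $\mathbb R^D$. Like ours, that construction is guided by a known target and locks variables that agree with it. The polyhedron of \eqref{eq:LP} has dimension up to $n+m$, and the budget gives it vertices with arbitrary fractional coordinates. We know of no earlier polynomial bound on the number of pivots for \eqref{eq:LP} from an arbitrary feasible basis.

We use the procedure of \cite{ks} once at the start, and a procedure from \cite{sanita}, based on \cite{ft}, once at the end. The sets of minimum ratio in Section~\ref{sec:settled} are familiar from the theory of principal partitions \cite{fujishige}.

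\paragraph{Terminology and Notation.}
A basis includes the choice of a bound for each nonbasic $x_v$. A nonbasic variable is \textbf{improving} if it is at its lower bound with negative reduced cost, or at its upper bound with positive reduced cost. A feasible basis with no improving variable is \textbf{optimal}. In a \textbf{pivot}, an improving variable enters, and any variable that attains the minimum in the ratio test may leave. We say that such a variable \textbf{blocks}. Moving $x_v$ from one bound to the other also counts as a pivot. These are exactly the simplex pivots of the standard form obtained by adding slacks for $x\le1$, which has $n+m+1$ basic and $n+m$ nonbasic variables.

For disjoint $S,T\subseteq V$, let $c(S)=\sum_{v\in S}c_v$, and let $d(S,T)$ be the sum of $d_{uv}$ over edges with $u\in S$ and $v\in T$. We use the same notation for other vectors. A vertex set is connected if it induces a connected subgraph of $G$.

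\paragraph{Outline of Paper.}
Section~\ref{sec:poly} recalls the forest description and reduces the problem to a generic budget. Section~\ref{sec:structure} expresses cut values through reduced costs and introduces our invariants. Section~\ref{sec:pivot} constructs the pivots, and Section~\ref{sec:count} counts them and proves the lower bound.

\section{Polyhedral Structure}\label{sec:poly}

We regard the slack as one more vertex. Add to $V$ an isolated vertex $\sigma$ with $c_\sigma=0$ and $h_\sigma=\Delta+1$, and put $s=h_\sigma x_\sigma$. The budget becomes $h^Tx=\Delta$. The bound $x_\sigma\le1$ is never attained, so the feasible bases and pivots do not change. From now on $|V|=n+1$.

The columns of $a_{uv}$ and $a_{vu}$ are opposite, so at most one of them is basic. We call $uv$ a \textbf{tree edge} if neither is basic, and say that it is \textbf{oriented} $u\to v$ if $a_{uv}$ is basic. A vertex $r$ is a \textbf{root} if $x_r$ is nonbasic.

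\begin{proposition}[{Yang \cite[Propositions 1 and 2]{yang}}]\label{prop:forest}
In a feasible basis, the tree edges form a spanning forest. One tree has no root, and every other tree has exactly one. The vector $x$ is constant on each tree, and $x_u\ge x_v$ whenever $u\to v$.
\end{proposition}

We write $K$ for the vertex set of the unrooted tree, the \textbf{basic component}. We write $H$ and $L$ for the unions of the rooted trees with values $1$ and $0$, respectively. A \textbf{directed path} may use tree edges in either direction and oriented edges in the forward direction.

The nonbasic variable of an oriented edge has reduced cost $d_{uv}+d_{vu}\ge0$. Hence the entering variable belongs to a root or to a tree edge, and in the second case we say that the edge is \textbf{split}. Each pivot raises $x$ uniformly on a \textbf{rising set} $A$ and lowers it uniformly on a \textbf{falling set} $B$, at rates that preserve $h^Tx$. There are three cases.
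\begin{itemize}
\item A root enters, and $N$ is its tree. Then $(A,B)=(N,K)$ if $N\subseteq L$, and $(A,B)=(K,N)$ if $N\subseteq H$.
\item A variable $a_{uv}$ of a rooted tree enters, and $N$ is the part that the edge separates from the root. Then $(A,B)=(N,K)$ if $u\in N$, and $(A,B)=(K,N)$ if $v\in N$.
\item A variable $a_{uv}$ of the tree on $K$ enters. Then the edge divides $K$ into $A\ni u$ and $B\ni v$.
\end{itemize}
The motion stops, possibly at step zero, when a variable blocks. All $x_w$ with $w\in A$ block when $A$ is at $1$, and all $x_w$ with $w\in B$ block when $B$ is at $0$. The variable $a_{pq}$ of an edge $p\to q$ that enters $A$ or leaves $B$ blocks when $x_p=x_q$.

The next proposition specializes two known procedures. Part (a) is from \cite{ks}, and part (b) follows \cite[Lemma 5]{sanita} and \cite{ft}. We include the short proofs.

\begin{proposition}\label{prop:degenerate}
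Consider a feasible basis of \eqref{eq:LP}.
\begin{enumerate}
\item[(a)] If its solution is not optimal, then at most $n+m-1$ degenerate pivots lead to a basis that admits a nondegenerate pivot.
\item[(b)] If its solution is optimal, then at most $m+1$ degenerate pivots lead to an optimal basis.
\end{enumerate}
\end{proposition}
\begin{proof}
We work in standard form. Let $z$ be the current solution and $\gamma$ the vector of reduced costs. Let $w^j$ be the direction obtained by increasing the nonbasic variable $j$ at unit rate.

(a) Let $y$ be a feasible direction at $z$ of negative cost. Some nonbasic $j$ has $y_j>0$ and $\gamma_j<0$. If $w^j$ allows a positive step, we are done. Otherwise, among the indices $i$ with $z_i=0$ and $w^j_i<0$, choose one that minimizes $t=y_i/|w^j_i|$. Exchange $i$ and $j$, and replace $y$ by $y+tw^j$. This is again a feasible direction of negative cost, and it has $y_i=0$. The number of nonbasic variables in its support has dropped by one. That number always lies between $1$ and $n+m$.

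(b) Let $g\ge0$ be the slack vector of an optimal dual solution. If $\gamma\not\ge0$, move $g$ toward $\gamma$ as far as $g\ge0$ allows. Both vectors vanish on the support of $z$, so $g$ remains optimal, and no basic coordinate of $g$ becomes positive. Now some $j$ has $g_j=0$ and $\gamma_j<0$. Since $g^Tw^j=\gamma_j<0$, some basic $i$ has $g_i>0$ and $w^j_i<0$. Then $z_i=0$, so exchanging $i$ and $j$ is a degenerate pivot. It reduces the number of basic variables with $g_i>0$. That number is at most $m+1$, because $z$ has at least $n$ positive coordinates.
\end{proof}

Call the budget \textbf{generic} if it differs from $h(S)$ for every $S\subseteq V$. A given feasible basis may become infeasible under every perturbation of $\Delta$, so some pivots are needed before we can perturb.

\begin{proposition}\label{prop:generic}
Let $\varepsilon>0$ be sufficiently small. Every pivot for the generic budget $\Delta+\varepsilon$ is a pivot for $\Delta$, and every optimal basis for $\Delta+\varepsilon$ is optimal for $\Delta$. From a feasible basis for $\Delta$ whose solution is not optimal, at most $n+m$ pivots lead to a basis that is feasible for $\Delta+\varepsilon$.
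\end{proposition}
\begin{proof}
Take $\varepsilon<1$ so small that no $h(S)$ lies in $(\Delta,\Delta+\varepsilon]$. A basis feasible for $\Delta+\varepsilon$ then has $h(H)\le\Delta<h(H\cup K)$, so it is feasible for $\Delta$. Reduced costs and pivot directions do not depend on the budget. This proves the first assertion.

For the second, apply Proposition~\ref{prop:degenerate}(a) and consider the segment traversed by the resulting nondegenerate pivot. Raising the budget while keeping the nonbasic variables fixed changes only $x$ on $K$ and the basic variables of edges with exactly one end in $K$. By the description of pivots above, each of these variables varies along the segment. It is therefore strictly within its bounds at the midpoint, and the shifted midpoint is feasible for $\Delta+\varepsilon$.

Continue from the shifted midpoint in the pivot direction until a variable blocks, and let that variable leave. The new basis is feasible for $\Delta+\varepsilon$, and hence for $\Delta$. Thus the same variable also blocks in the original pivot.
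\end{proof}

Throughout Sections~\ref{sec:structure} and~\ref{sec:pivot} the budget is generic. The value on $K$ then lies strictly between $0$ and $1$, and every edge between two of the sets $H$, $K$, $L$ is oriented from the higher value to the lower.

\section{Linear Program Structure}\label{sec:structure}

In this section we relate the reduced costs of a basis to the cut function
\[
\Phi_\mu(S)=c(S)+\mu h(S)+d(S,V\setminus S),\qquad \mu\in\mathbb R.
\]
The quantity $\Phi_\mu(S)+\Phi_\mu(T)-\Phi_\mu(S\cup T)-\Phi_\mu(S\cap T)$ is the sum of $d_{uv}+d_{vu}$ over the edges between $S\setminus T$ and $T\setminus S$. So $\Phi_\mu$ is submodular, with equality when there are no such edges.

\subsection{Reduced Costs}

The dual solution of a basis consists of a \textbf{multiplier} $\lambda$ and numbers $f_{uv}=-f_{vu}$ on the edges. The reduced costs of $x_v$ and $a_{uv}$ are
\[
\bar c_v=c_v+\lambda h_v+\sum_{u:\,uv\in E}f_{vu},\qquad \bar d_{uv}=d_{uv}-f_{uv},
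\]
and they vanish for basic variables. Summing gives
\begin{equation}\label{eq:cut}
\Phi_\lambda(S)=\bar c(S)+\bar d(S,V\setminus S).
\end{equation}
Consequently, for $Q\subseteq T\subseteq V$,
\begin{equation}\label{eq:marginal}
\Phi_\lambda(T)-\Phi_\lambda(T\setminus Q)=\bar c(Q)+\bar d(Q,V\setminus T)-\bar d(T\setminus Q,Q).
\end{equation}
In particular,
\begin{equation}\label{eq:K}
\Phi_\lambda(H\cup K)=\Phi_\lambda(H).
\end{equation}

\begin{proposition}\label{prop:lambda}
Consider a pivot with rising set $A$. If $A\subseteq L$, then either $K$ and $\lambda$ are unchanged or $\lambda$ strictly increases. If the pivot splits an edge of $K$ and $A$ becomes the basic component, then $\lambda$ strictly increases.
\end{proposition}
\begin{proof}
If $a_{uv}$ enters, first orient its edge $u\to v$. For a set $X$ all of whose boundary edges are oriented, define, as in \cite{yang},
\[
F(X)=c(X)+\sum_{p\to q\text{ leaving }X}d_{pq}-\sum_{p\to q\text{ entering }X}d_{pq}.
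\]
This function is additive over disjoint sets. Summing $\bar c$ over $K$ gives $F(K)+\lambda h(K)=0$, and the same equation for the new basic component determines the new multiplier. In both cases of the statement, summing $\bar c$ over $A$ shows that $F(A)+\lambda h(A)$ is the reduced cost of the entering variable, which is negative. If $A\subseteq L$, the new basic component is $K$, $A$ or $K\cup A$. Both claims now follow from $h>0$.
\end{proof}

\subsection{Optimality Conditions}

Let $\lambda^*$ be the multiplier of an optimal basis, and put $\Psi=\Phi_{\lambda^*}$. A \textbf{bracket} is a pair $S_1\subset S_2$ of minimizers of $\Psi$ with $h(S_1)<\Delta<h(S_2)$.

\begin{proposition}\label{prop:bracket}
A bracket exists. Every bracket $(S_1,S_2)$ can be narrowed to a bracket $(S_1',S_2')$ with $S_1\subseteq S_1'\subset S_2'\subseteq S_2$ and $S_2'\setminus S_1'$ connected. If $(H,H\cup K)$ is a bracket, then the current solution is optimal.
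\end{proposition}
\begin{proof}
At the optimal basis that defines $\lambda^*$, equation \eqref{eq:cut} and the signs of the reduced costs show that $(H,H\cup K)$ is a bracket.

Suppose that $S_2\setminus S_1$ is the disjoint union of nonempty sets $Q,Q'$ with no edge between them. Then $\Psi(S_1\cup Q)+\Psi(S_1\cup Q')=\Psi(S_1)+\Psi(S_2)$. So $S_1\cup Q$ is a minimizer, and it can replace $S_1$ or $S_2$. Repeating this proves the second claim.

Finally, every feasible solution has cost at least
\[
\int_0^1\Psi(\{v:x_v>t\})\,dt-\lambda^*\Delta\ \ge\ \min\Psi-\lambda^*\Delta.
\]
The current solution attains this value if $H$ and $H\cup K$ minimize $\Psi$.
\end{proof}

The program with budget $h^Tx=\Delta$ has a useful symmetry. Replace $x$ by $1-x$, $c$ by $-c$ and $\Delta$ by $h(V)-\Delta$, and exchange the indices $uv$ and $vu$ in $a$ and $d$. This exchanges $H$ with $L$, reverses all orientations, negates $\lambda$ and $\lambda^*$, and complements the minimizers of $\Psi$. Each statement below thus has a \textbf{mirror image}, which we use without separate proof.

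\subsection{Settled Vertices}\label{sec:settled}

We maintain two growing sets $V_0$ and $V_1$ of \textbf{settled} vertices, both initially empty. The vertices of $M=V\setminus(V_0\cup V_1)$ are \textbf{free}. We put
\[
U=V\setminus V_0,\qquad W=L\cap M.
\]
The following invariants hold initially and will be maintained.
\begin{enumerate}
\item[(I1)] $V_0\subseteq L$ and $V_1\subseteq H$, and some bracket satisfies $V_1\subseteq S_1\subset S_2\subseteq U$.
\item[(I2)] Every vertex of $V_0$ can be reached from a root by a directed path inside $V_0$. Every vertex of $V_1$ can reach a root by a directed path inside $V_1$.
\end{enumerate}
A \textbf{target} is a bracket as in (I1) with $S_2\setminus S_1$ connected. One exists by Proposition~\ref{prop:bracket}.

To find vertices that can be settled, define for nonempty $R,X\subseteq M$
\[
\rho(R)=\frac{\Phi_0(U\setminus R)-\Phi_0(U)}{h(R)},\qquad
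\mu(X)=\min_{\emptyset\ne R\subseteq X}\rho(R).
\]
Thus $\Phi_t(U\setminus R)-\Phi_t(U)=(\rho(R)-t)h(R)$ for every $t$. Call $R$ \textbf{critical} if $\rho(R)=\mu(R)$. Every set attaining $\mu(X)$ is critical. Such a set can be chosen connected, because the numerator and denominator of $\rho$ are additive over components. These notions depend on $V_0$ but not on the basis.

Given $R$, call a nonempty set $Q\subseteq R$ a \textbf{source} if it contains no root and every edge between $Q$ and $(V_0\cup R)\setminus Q$ is oriented away from $Q$.

\begin{proposition}\label{prop:critical}
Let $R\subseteq M\setminus H$ be critical.
\begin{enumerate}
\item[(a)] If $\rho(R)<\lambda^*$, then every target has $S_2\cap R=\emptyset$.
\item[(b)] If $\rho(R)<\lambda$ and $Q\subseteq R$ is a source, then there is a tree edge $uv$ with $u\in M\setminus R$ and $v\in Q$ such that $a_{uv}$ is improving.
\end{enumerate}
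\end{proposition}
\begin{proof}
Put $\mu=\rho(R)$. For $Q\subseteq R$, criticality gives $\Phi_\mu((U\setminus R)\cup Q)\ge\Phi_\mu(U)=\Phi_\mu(U\setminus R)$. Hence
\begin{equation}\label{eq:strict}
\Phi_t((U\setminus R)\cup Q)>\Phi_t(U\setminus R)\qquad\text{for } t>\mu\text{ and }\emptyset\ne Q\subseteq R.
\end{equation}

(a) Suppose that $Q=S_2\cap R$ is nonempty. Since $S_2\setminus Q\subseteq U\setminus R$, submodularity and \eqref{eq:strict} give $\Psi(S_2)>\Psi(S_2\setminus Q)$, a contradiction.

(b) Apply \eqref{eq:marginal} with $T=(U\setminus R)\cup Q$. The left side is positive by \eqref{eq:strict}. The first two terms on the right vanish because $Q$ is a source. So $\bar d_{uv}<0$ for some $u\in U\setminus R$ and $v\in Q$. The edge $uv$ must be a tree edge. Then $x_u=x_v<1$, so $u\notin V_1$.
\end{proof}

\section{Pivoting}\label{sec:pivot}

Call $a_{uv}$ \textbf{protected} if $u$ lies in a strictly earlier set than $v$ in the list $V_1,M,V_0$. A pivot is \textbf{safe} if
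\begin{itemize}
\item the entering variable is a free root or a protected edge variable,
\item the leaving variable is not protected, and
\item no settled vertex changes its value.
\end{itemize}
While preparing to add a set $R\subseteq M$ to $V_0$, we protect its boundary in advance. An \textbf{$R$-pivot} is a pivot in which some $a_{uv}$ with $u\in M\setminus R$ and $v\in R$ enters, the leaving variable is not protected with respect to the list $V_1,M\setminus R,V_0\cup R$, and no vertex of $V_0\cup V_1$ changes its value.

Pivots of both kinds preserve (I1) and (I2), since no settled root enters and no edge inside $V_0$ or $V_1$ is split. For fixed $R$, every sequence of $R$-pivots is finite, since each entering variable remains basic.

The \textbf{default choice} of leaving variable is a vertex variable if one blocks, and any blocking variable otherwise. It has the following property.
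\begin{enumerate}
\item[(D)] If $Y\subseteq L$ and the moving sets $A,B$ avoid $Y\cup V_1$, then the default choice is not a variable $a_{pq}$ with $q\in Y$ or $p\in V_1$.
\end{enumerate}
Indeed, such a variable blocks only when $B$ is at $0$ or $A$ is at $1$, and then a vertex variable blocks too.

\subsection{Pivoting on Edges}

Settled vertices may be descendants of free vertices in the forest. Invariant (I2) prevents them from being carried along.

\begin{proposition}\label{prop:safe}
Suppose that a free root or a protected variable enters and that the rising set meets $V_0$. Then an edge inside $V_0$ blocks at step zero. Moreover, every improving protected variable admits a safe pivot.
\end{proposition}
\begin{proof}
The rising set $A$ contains no settled root. By (I2), a directed path inside $V_0$ enters $A$. The only tree edge that can leave $A$ is the edge being split, which is not inside $V_0$. So the path enters $A$ through an oriented edge, and this edge blocks at step zero.

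Now let $a_{uv}$ be protected and improving. It belongs to a tree edge, and by symmetry we may assume that $v\in V_0$ and $u\in W$. Let $N$ be the part separated from the root. If $v\in N$, then $N$ falls, the step is zero, and we let $x_v$ leave. If $u\in N$ and $N$ meets $V_0$, we use the blocking edge just found. Otherwise the default choice is safe by (D).
\end{proof}

The next two propositions settle a critical set while splitting only edges on its boundary.

\begin{proposition}\label{prop:settleL}
Let $R\subseteq W$ be critical with $\rho(R)<\min\{\lambda,\lambda^*\}$. After a sequence of $R$-pivots, $R$ can be added to $V_0$ without violating (I1) or (I2).
\end{proposition}
\begin{proof}
Let $Y=V_0\cup R$. We keep $Y\subseteq L$ and $\lambda>\rho(R)$ throughout. Let $Q$ be the set of vertices of $Y$ that cannot be reached from a root by a directed path inside $Y$. By (I2), $Q\subseteq R$. If $Q$ is empty, we are done by Proposition~\ref{prop:critical}(a).

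Otherwise $Q$ is a source, so there is an improving $a_{uv}$ with $u\in M\setminus R$ and $v\in Q$. Choose one for which the part $N$ separated from the root is minimal under inclusion. If $v\in N$, let $x_v$ leave at step zero. This changes neither $K$ nor $\lambda$.

Suppose that $u\in N$, so that $N$ rises. If an oriented edge inside $Y$ enters $N$, let its variable leave at step zero. If there is no such edge, we claim that $N\cap Y=\emptyset$. The set $N$ has no root, and the only tree edge leaving it has the end $u\notin Y$. Hence $N\cap Y$, if nonempty, is contained in $Q$ and is a source. Proposition~\ref{prop:critical}(b) then gives an improving $a_{u'v'}$ with $u'\in M\setminus R$ and $v'\in N\cap Y$. Since $v'\notin\{u,v\}$, this tree edge lies inside $N$. It separates a proper subset of $N$ from the root, contrary to the choice of $N$. This proves the claim, and by (D) the default choice gives an $R$-pivot.

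In each case we have made an $R$-pivot that leaves $Y$ at $0$. By Proposition~\ref{prop:lambda}, $\lambda$ has not decreased. We repeat until $Q$ is empty.
\end{proof}

Inside the basic component both sides of a split move, and the multiplier can decrease. Here we use connectivity to keep $R$ together.

\begin{proposition}\label{prop:settleK}
Suppose that $W=\emptyset$ and $\mu(K)<\lambda^*$. Let $R\subseteq K$ be a connected set attaining $\mu(K)$. After a sequence of $R$-pivots, $R$ can be added to $V_0$ without violating (I1) or (I2).
\end{proposition}
\begin{proof}
Until $R$ reaches $0$, we keep $L=V_0$ and $R\subseteq K$, and $K$ only shrinks. During this time $U=H\cup K$, so \eqref{eq:K} gives $\lambda=\rho(K)\ge\rho(R)$. If equality held, $K$ would be critical with $\rho(K)<\lambda^*$. Proposition~\ref{prop:critical}(a) would then give $S_2\subseteq H$, which is impossible since $h(H)<\Delta<h(S_2)$. Thus $\lambda>\rho(R)$.

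Call an improving $a_{uv}$ with $u\in K\setminus R$ and $v\in R$ a \emph{candidate}. Candidates exist because $R$ is a source. We claim that some candidate, with rising set $A$, has one of the following properties:
\begin{enumerate}
\item[(i)] an oriented edge inside $R$ enters $A$;
\item[(ii)] $A\cap R=\emptyset$.
\end{enumerate}

Take a candidate $a_{uv}$ with $A$ minimal, and suppose that it has neither property. The connected set $R$ meets $A$ and contains $v\notin A$. So some edge joins a vertex $p\in R\cap A$ to a vertex $q\in R\setminus A$. It is not a tree edge, because $u\notin R$. Since (i) fails, it is oriented $p\to q$.

Let $Q$ be the set of vertices that can reach $p$ by a directed path inside $R$. Then $Q$ is a source, and $Q\subseteq A$ because no directed path inside $R$ enters $A$. Hence there is a candidate $a_{u'v'}$ with $v'\in Q$. Its edge lies inside $A$, so one of the two parts into which it divides $K$ is a proper subset of $A$. By minimality, this part is its falling set. The falling set thus contains $v'$ but not $q$. A directed path inside $R$ leads from $v'$ through $p$ to $q$, and it must enter the rising set of $a_{u'v'}$. It cannot use the tree edge $u'v'$, because $u'\notin R$. So $a_{u'v'}$ has property (i), and the claim follows.

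For a candidate with property (i), we let the variable of that oriented edge leave at step zero. For a candidate with property (ii), we make the default choice. In that case $R$ lies in the falling set $B$, so no $a_{pq}$ with $q\in R$ decreases. Together with (D) for $Y=V_0$, this shows that we have an $R$-pivot.

There are three possible outcomes. The set $K$ may be unchanged, or $A$ may reach $1$ and leave $B\supseteq R$ as the basic component. In these two cases we repeat. Eventually the third outcome occurs: $B$ reaches $0$ and $A$ becomes the basic component. Then $R\subseteq W$, and $\lambda>\rho(R)$ by Proposition~\ref{prop:lambda}. Proposition~\ref{prop:settleL} completes the proof.
\end{proof}

\subsection{Pivoting on Vertices}

We can now state the pivot rule. It keeps a target $(S_1,S_2)$, which is replaced only when a vertex is settled. Until $(H,H\cup K)$ is a bracket, each \textbf{round} performs the first applicable step in the following list.
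\begin{enumerate}
\item If a free vertex can be added to $V_0$ or $V_1$ without violating (I1) or (I2), add it.
\item If a protected variable is improving, make a safe pivot on it.
\item If a free root is improving and an unprotected edge variable blocks its pivot, exchange these two variables.
\item If $W\ne\emptyset$ and $\mu(W)<\min\{\lambda,\lambda^*\}$, settle a set attaining $\mu(W)$ by Proposition~\ref{prop:settleL}. If $W=\emptyset$ and $\mu(K)<\lambda^*$, settle a set by Proposition~\ref{prop:settleK}. If neither condition holds but the mirror image of one does, apply the mirrored procedure.
\item Pivot on a free root as in Proposition~\ref{prop:root} below.
\end{enumerate}
The pivot in Step 3 is safe: if the moving tree contains a settled vertex, the step is zero by Proposition~\ref{prop:safe} or its mirror image.

\begin{proposition}\label{prop:root}
Suppose that $(H,H\cup K)$ is not a bracket and that none of Steps 1--4 applies. Then there is a safe pivot in which a free root enters, a vertex variable leaves, and one of the following holds.
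\begin{enumerate}
\item[(a)] The new root can be settled without violating (I1) or (I2).
\item[(b)] The multiplier equals $\lambda^*$ before the pivot and differs from $\lambda^*$ after it.
\item[(c)] The multiplier is unchanged and differs from $\lambda^*$. A tree containing $S_2\setminus S_1$ moves from $L$ to $H$ if $\lambda<\lambda^*$, and from $H$ to $L$ if $\lambda>\lambda^*$.
\end{enumerate}
\end{proposition}
\begin{proof}
By symmetry, assume $\lambda\le\lambda^*$. We begin with three observations.

First, there is no nonempty $X\subseteq W$ such that $V_0\cup X$ is a union of trees and some bracket as in (I1) has its larger set disjoint from $X$. Such an $X$ would contain a root or a vertex joined to $V_0$ by a tree edge, and Step 1 would apply to that vertex.

Second, call a tree in $L$ \emph{active} if its root is free and improving. Since Step 3 does not apply, Proposition~\ref{prop:safe} shows that an active tree $N$ avoids $V_0$. For the same reason, no oriented edge enters $N$ from $L$. Also $N$ has no neighbor in $K$, since the connecting edge would block when the two values meet. So the pivot on the root of $N$ ends with $K$ at $0$ or with $N$ at $1$. Any vertex of the set that has reached its bound can be made a root, and the resulting pivot is safe. Again because Step 3 does not apply,
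\begin{equation}\label{eq:landing}
\begin{aligned}
&\text{if $K$ reaches $0$, then $K$ has no neighbor in $W$;}\\
&\text{if $N$ reaches $1$, then $N$ has no neighbor in $K\cup(H\cap M)$.}
\end{aligned}
\end{equation}

Third, let $W'$ be the part of $W$ outside the active trees. Then $V_0\cup W'$ is a union of trees. We have $\bar c(W')\ge0$, and $\bar d(W',V_0)\ge0$ since Step 2 does not apply. All edges between $U\setminus W'$ and $W'$ are oriented into $W'$. Hence \eqref{eq:marginal} gives $\Phi_\lambda(U)\ge\Phi_\lambda(U\setminus W')$. If $W'\neq\emptyset$, this says that $\rho(W')\le\lambda$, while $\mu(W)\ge\lambda$ since Step 4 does not apply. Therefore
\begin{equation}\label{eq:Wprime}
W'=\emptyset,\quad\text{or}\quad W'\text{ is critical and }\rho(W')=\lambda.
\end{equation}

\emph{Case 1: $\lambda<\lambda^*$.}
By \eqref{eq:Wprime}, Proposition~\ref{prop:critical}(a) and the first observation, $W'=\emptyset$. Moreover $W\ne\emptyset$, since otherwise $\mu(K)\le\rho(K)=\lambda<\lambda^*$ and Step 4 would apply. So $W$ is a nonempty union of active trees, and no edge joins two of them. Pivot on the root $r$ of one of these trees, $N$.

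Suppose that $K$ reaches $0$. By \eqref{eq:landing} and \eqref{eq:marginal}, applied before the pivot, $\Phi_\lambda(U)=\Phi_\lambda(U\setminus K)$. Thus $\mu(K)\le\lambda<\lambda^*$. By Proposition~\ref{prop:critical}(a), some $w\in K$ lies outside $S_2$. Making $w$ the new root gives (a).

Suppose that $N$ reaches $1$. If $N$ meets $S_1$, we choose the new root in $N\cap S_1$ and obtain (a). Otherwise $r\in S_2\setminus S_1$, because Step 1 did not apply to $r$. By \eqref{eq:landing}, $N$ is a component of the subgraph induced by $M$. It therefore contains the connected set $S_2\setminus S_1\subseteq M$. By Proposition~\ref{prop:lambda} and its proof, $\lambda$ is unchanged, and (c) holds.

\emph{Case 2: $\lambda=\lambda^*$ and some free root is improving.}
By symmetry we may assume that it is the root $r$ of an active tree $N$, and we pivot on it. If $K$ reaches $0$, then (b) holds by Proposition~\ref{prop:lambda}. If $N$ reaches $1$, then by \eqref{eq:landing} every boundary edge of $N$ comes from $V_1$ or is oriented toward $L\setminus N$. So \eqref{eq:marginal} gives
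\[
\Psi(V_1\cup N)-\Psi(V_1)=\bar c_r<0.
\]
If $N$ avoided $S_1\supseteq V_1$, submodularity would give $\Psi(S_1\cup N)<\Psi(S_1)$. Hence we can choose the new root in $N\cap S_1$, and (a) holds.

\emph{Case 3: $\lambda=\lambda^*$ and no free root is improving.}
We show that this case cannot occur. Put $P=H\cup K$. Here $W'=W$, so \eqref{eq:Wprime} and its mirror image give
\[
\Psi(P\cup Q)\ge\Psi(P)\quad(Q\subseteq W),\qquad
\Psi(H\setminus Q)\ge\Psi(H)\quad(Q\subseteq H\cap M).
\]
By submodularity, if $S$ minimizes $\Psi$ and $V_1\subseteq S\subseteq U$, then $S\cap P$ and $S\cup H$ also minimize $\Psi$. In particular, $S_1\cap P$ and $T=(S_1\cap P)\cup H$ are minimizers, and $H\subseteq T\subseteq P$.

Suppose that $h(T)>\Delta$. Then $(S_1\cap P,T)$ is a bracket as in (I1), and $T$ avoids $W$. By the first observation, $W=\emptyset$, so $U=P$. Since Step 4 does not apply, $\mu(K)\ge\lambda^*$. Together with \eqref{eq:K}, this gives $\Psi(T)\ge\Psi(P)=\Psi(H)$. So $(H,P)$ is a bracket, a contradiction. If $h(T)<\Delta$, the mirror argument applies to the bracket $(T,T\cup S_2)$.
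\end{proof}

In outcome (a), we settle the new root in the same round. Otherwise we call the round \textbf{idle}.

\section{The Number of Pivots}\label{sec:count}

We now return to an arbitrary budget.

\begin{theorem}\label{thm:main}
From every feasible basis of \eqref{eq:LP}, an optimal basis can be reached in at most $7n+8m$ pivots. Such a sequence can be computed in strongly polynomial time.
\end{theorem}
\begin{proof}
If the initial solution is optimal, apply Proposition~\ref{prop:degenerate}(b). Otherwise, use at most $n+m$ pivots to pass to a generic budget by Proposition~\ref{prop:generic}, and run the rule of Section~\ref{sec:pivot}. We count its pivots in four groups.

\emph{Splits.} For this count, regard a set $R$ in Step 4 as settled from the start of that step. Then every entering edge variable is protected, and no leaving variable is protected. Once $a_{uv}$ has entered, it remains basic as long as it is protected, and during this time its edge cannot be split. It ceases to be protected only when both ends lie in $V_0$ or both lie in $V_1$. After that, neither variable of the edge is ever protected again. So each edge is split at most once, and Steps 2 and 4 make at most $m$ pivots in total.

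\emph{Merges.} Step 3 increases the number of tree edges by one. This number is at most $n-1$. Only a split can decrease it, and then by one. So Step 3 is performed at most $n+m-1$ times.

\emph{Rounds that settle a vertex.} These are Steps 1 and 4 and the non-idle rounds of Step 5. Since $|V|=n+1$ and $K$ is always nonempty and free, there are at most $n$ of them. Apart from the splits already counted, each makes at most one pivot.

\emph{Idle rounds.} By the counts above, there are at most $2n+2m-1$ non-idle rounds, and they contain at most $2n+2m-1$ pivots. During consecutive idle rounds the target is fixed. A round of type (b) cannot be followed by another of type (b). A round of type (c) cannot be followed by any idle round, because $\lambda\ne\lambda^*$ is unchanged and $S_2\setminus S_1$ has already been moved. So at most two idle rounds occur in a row, and there are at most $4(n+m)$ in all.

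The rule therefore stops after at most $6(n+m)-1$ pivots. Its final solution is optimal for the generic budget by Proposition~\ref{prop:bracket}, and Proposition~\ref{prop:degenerate}(b) gives an optimal basis after at most $m+1$ further pivots. By Proposition~\ref{prop:generic}, the whole sequence is valid for the original budget and ends in an optimal basis. Its length is at most
\[
(n+m)+\bigl(6(n+m)-1\bigr)+(m+1)=7n+8m.
\]

It remains to compute the pivots. We treat $\varepsilon$ symbolically. After the antisymmetric part of $d$ is absorbed into $c$, minimizing $\Phi_t$ between two given nested sets is a minimum cut problem that is monotone in $t$. The parametric algorithm of \cite{ggt} therefore finds $\lambda^*$, which is the breakpoint where the slope of $\min_S\Phi_t(S)$ crosses the budget. It also finds each $\mu(X)$ and a set attaining it. The bracket condition in (I1) is tested using the smallest and largest minimizers of $\Psi$ between $V_1$ and $U$, and Proposition~\ref{prop:bracket} turns these into a target.

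A bracket and a maximum flow for $\Psi$ give the optimal primal and dual solutions needed in Proposition~\ref{prop:degenerate}. Each update in that proposition is a fractional linear map whose coefficients come from the current basis, so encoding lengths grow only additively. All other operations are ratio tests, reduced cost computations and graph searches, and there are $O(n+m)$ rounds.
\end{proof}

The next proposition shows that no pivot rule can improve on Theorem~\ref{thm:main} by more than a constant factor, on any graph.

\begin{proposition}\label{prop:lower}
For every graph $G$, there is an instance of \eqref{eq:LP} with $h\equiv1$ and $d\equiv1$, and a feasible basis, from which every sequence of pivots to an optimal basis has length at least $n+m/2$.
\end{proposition}
\begin{proof}
Use the original formulation, without $\sigma$. Choose $S\subseteq V$ with at least $m/2$ edges between $S$ and its complement. Put $\Delta=n+1$, with $c_v=-n$ on $S$ and $c_v=n$ elsewhere. All degrees are less than $n$, so every optimal solution has $x=1$ on $S$ and $x=0$ elsewhere.

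Start from a feasible basis in which $s$ is basic and every vertex is a root, with $x=0$ on $S$ and $x=1$ elsewhere. Each $x_v$ is nonbasic and has the wrong value. So does each $a_{uv}$ with $u\in S$ and $v\notin S$. Each of these variables must enter at least once.
\end{proof}

\section{Conclusion}

On every graph, the worst-case number of pivots needed to solve \eqref{eq:LP} from an arbitrary feasible basis is $\Theta(n+m)$. This answers the question of strong polynomiality raised in \cite{yang}. For the grid graphs used there, the bound is linear in the number of pixels. Taking $\Delta>h(V)$ gives the same bound for the minimum cut program without a budget.

Two questions remain. The first is whether a comparable bound holds for a rule that reads only the current forest and its reduced costs, without minimum cut computations. The second concerns budget weights of both signs. Our proof uses $h>0$ to control the multiplier and to show that critical sets may be settled, so that case requires a further idea.

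\end{document}
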